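\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\KL}{KL}

\title{The Minimax Sample Complexity of Learning HMMs\\ with Nonparametric Emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods can learn a hidden Markov model (HMM) with smooth emission densities from independent triples of observations. However, the known sample bounds are large polynomials in the sequence length and the conditioning of the model, and have no matching lower bounds. In this paper we determine the sample complexity. Consider $m$ states and $\beta$-H\"older emissions on $[0,1]^d$. Let $\sigma$ and $\zeta$ be the $m$th singular values of the pair density and of the emission operator. For fixed $m\ge9$ and $\beta\ge d/2$, the number of triples needed to estimate the density of $t\ge5$ observations to $L^1$ error $\eps$, with probability $1-\delta$, is of order
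\[
\frac1{\sigma^2}\Big(\frac t\eps\Big)^{2+d/\beta}+\frac1{\sigma^2\zeta^2}\Big(\frac t\eps\Big)^2\log\frac1\delta .
\]
The bounds match up to constants in all five parameters simultaneously. For $\beta<d/2$ the formula holds when $\eps/t$ is small, and we prove that it fails in general. The upper bound holds for every $m$ and is attained by a polynomial time spectral algorithm that needs none of $\sigma,\zeta,t,\eps$.
\end{abstract}

\section{Introduction}

A hidden Markov model describes a time series through an unobserved Markov chain on $m$ states, each of which emits observations from its own distribution. Under a rank condition, the law of three consecutive observations determines the law of a sequence of any length, and spectral methods turn this fact into efficient algorithms \cite{hkz}.

Kandasamy, Al-Shedivat and Xing \cite{kax} extended these methods to emission densities on $[0,1]$ that are only assumed to be $\beta$-H\"older. Let $O$ collect the emission densities, let $P_{21}$ be the density of the first two observations, and put $\sigma=\sigma_m(P_{21})$, $\zeta=\sigma_m(O)$ and $\kappa=\sigma_1(O)/\zeta$. Their main theorem says that $N$ triples give the density of $t$ observations to $L^1$ error $\eps$, with probability $1-\delta$, if
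\begin{equation}\label{eq:kax}
\frac N{\log N}\;\gtrsim\; m^{1+\frac3{2\beta}}\,\frac{\kappa^{2+3/\beta}}{\sigma^{4+4/\beta}}\Big(\frac t\eps\Big)^{2+\frac3\beta}\Big(\log\frac1\delta\Big)^{1+\frac3{2\beta}} .
\end{equation}
They gave no lower bound, suggested that \eqref{eq:kax} might be optimal, and asked whether the factor $\log N$ is needed. We find the optimal dependence on $t,\eps,\delta,\sigma$ and $\zeta$. Our contributions are as follows.

\begin{enumerate}
\item We give a two-stage spectral algorithm for observations in any dimension $d$. Its leading sample complexity is $\sigma^{-2}(t/\eps)^{2+d/\beta}$, with no dependence on $m$, $\kappa$ or $\delta$ and no logarithm. The full bound is of smaller order than \eqref{eq:kax} (Theorem~\ref{thm:upper}).
\item We prove lower bounds for all estimators. They match the leading term up to a constant free of $m$, and the second term up to a factor $O(m^3)$ (Theorem~\ref{thm:lower}).
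\item We show that these two terms describe the sample complexity uniformly in the parameters if and only if $\beta\ge d/2$ (Corollary~\ref{cor}).
\end{enumerate}

\textbf{Related Work:}
The observable representation is due to Jaeger \cite{jaeger}. Hsu et al.\ \cite{hkz} estimated it for discrete HMMs, with a sample bound containing $t^2/(\eps^2\zeta^2\sigma^4)$. We use their device of measuring errors in $\ell^1$ in the hidden coordinates. Foster et al.\ \cite{fru} reduced the representation to an $m\times m\times m$ tensor. Their analysis takes the singular subspace as known and also carries $\sigma^{-4}$. Our representation is a variant of theirs.

For a fixed stationary nonparametric HMM, De Castro et al.\ \cite{dgl}, Bonhomme et al.\ \cite{bjr} and Leh\'ericy \cite{leh} estimate the emissions at the rate $N^{-\beta/(2\beta+d)}$, in some cases up to logarithms. Plugging in such estimates already gives the exponent $2+d/\beta$ as an upper bound, with constants and sample size thresholds that depend on the model. What is new here is the sharp dependence on the conditioning, and the lower bounds in $t$, $\sigma$ and $\zeta$. The idea of giving the middle observation its own resolution comes from \cite{leh}.

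The closest minimax results that track conditioning are those of Abraham et al.\ \cite{agn1,agn2}, for the parameters of two-state chains. We use their observation that a preliminary direction needs only constant accuracy. Pham et al.\ \cite{pham} obtain sharp separation exponents for latent recovery in Gaussian HMMs. These works concern hidden parameters. We estimate the law of sequences longer than those observed, and never recover the parameters.

\section{A Brief Review of Continuous Linear Algebra}

We use the terminology of \cite{tt}. Let $\mathcal X=[0,1]^d$. A \emph{qmatrix} $Q=[Q_1,\dots,Q_m]$ has columns in $L^2(\mathcal X)$ and maps $\RR^m$ to $L^2(\mathcal X)$. Its adjoint is $Q^\top$, and $Q(x)$ is the row vector $(Q_1(x),\dots,Q_m(x))$. A \emph{cmatrix} is a function on $\mathcal X^2$ viewed as an integral operator. The $k$th singular value of any of these objects is $\sigma_k(\cdot)$.

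We write $\|\cdot\|$ for the Euclidean norm, the $L^2$ norm and the associated operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the $\ell^1$ or $L^1$ norm. Let $e_1,\dots,e_m$ be the standard basis. For a matrix or qmatrix $Q$ and a matrix valued function $B$, put
\[
\|Q\|_{1\to1}=\max_j\|Qe_j\|_1,\qquad \|Q\|_{2\to1}=\sup_{\|a\|=1}\|Qa\|_1,\qquad \|B\|_{1\to1}=\max_j\int\|B(x)e_j\|_1\,dx .
\]
Then $\int\|B(x)z\|_1dx\le\|B\|_{1\to1}\|z\|_1$, and a qmatrix satisfies $\|Q\|_{2\to1}\le\|Q\|$.

\section{Nonparametric HMMs and a Reduced Observable Representation}

\textbf{Notation:}
An HMM has an initial distribution $\pi\in\RR^m$, a transition matrix $T$ with $T_{ij}=\mathbb P(h_{s+1}=i\mid h_s=j)$, and a qmatrix $O$ of emission densities. With $A(x)=T\diag(O(x))$, the density of the first $t$ observations is
\[
p_t(x_{1:t})=\one^\top A(x_t)\cdots A(x_1)\pi .
\]
The cmatrix $P_{21}(x_2,x_1)=p_2(x_1,x_2)$ factors as $P_{21}=OW$, where $W=T\diag(\pi)O^\top$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $d$ and the smoothness parameters $\beta,L$.

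\textbf{Observable Representation:}
Let $(X_1,X_2,X_3)\sim p_3$. Given qmatrices $U,V$ with $m$ columns, define
\begin{equation}\label{eq:moments}
b_1=\EE\,U(X_1)^\top,\quad S=\EE\,U(X_2)^\top V(X_1),\quad \Gamma_k=\EE\,U_k(X_2)\,U(X_3)^\top V(X_1),\quad G=P_{21}V,
\end{equation}
where $k\in[m]$. Only $G$ is infinite dimensional. If $S=U^\top P_{21}V$ is invertible, set
\begin{equation}\label{eq:rep}
r=GS^{-1},\qquad B(x)=\sum_{k=1}^m r_k(x)\,\Gamma_kS^{-1},\qquad b_\infty^\top=\int r(x)\,dx .
\end{equation}

\begin{lemma}[Properties of the representation]\label{lem:rep}
If $S$ is invertible, so are $Z=U^\top O$ and $Y=WV$, and
\begin{enumerate}
\item $b_1=Z\pi$, \ $S=ZY$, \ $G=OY$, \ $\Gamma_k=ZT\diag(e_k^\top Z)Y$;
\item $r=OZ^{-1}$, \ $B(x)=ZA(x)Z^{-1}$, \ $p_t(x_{1:t})=b_\infty^\top B(x_t)\cdots B(x_1)b_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Integrating $p_3(x_{1:3})=O(x_3)T\diag(O(x_2))T\diag(\pi)O(x_1)^\top$ gives the first line, and $S=ZY$ gives invertibility. The second line follows by substitution, since $\sum_kr_k(x)e_k^\top Z=O(x)$ and $\int O(x)dx=\one^\top$.
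\end{proof}

\section{Two-Stage Spectral Learning of HMMs with Nonparametric Emissions}

We split the $N$ i.i.d.\ triples into two samples of size $n=\lfloor N/2\rfloor$, with empirical averages $\EE_n'$ and $\EE_n''$. The first sample chooses $U$ and $V$, and the second estimates \eqref{eq:moments}. Lemma~\ref{lem:rep} is exact for all $U,V$ with $S$ invertible, so errors in the first stage create no bias. Throughout, $\ell=\log(6m/\delta)$.

\subsection{Density and Moment Estimation}

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. A \emph{resolution} is a number $K\in\{1,2^d,4^d,\dots\}$. Divide $\mathcal X$ into $K$ equal cubes, and let $\Pi_K$ be the orthogonal projection onto the functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each cube. Its kernel is $\Pi_K(x,y)$. We estimate $P_{21}$ by
\[
\tilde P_K(x,y)=\EE_n'\big[\Pi_K(x,X_2)\Pi_K(y,X_1)\big],\qquad
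\pen(K)=C_1\Big(\sqrt{\tfrac{K+\ell}{n}}+\tfrac{K(\ell+\log K)}n\Big).
\]
Here $\pen(K)$ will bound the stochastic error, and $C_1\ge1$ is the constant of Lemma~\ref{lem:conc1}.

The columns of $U$ and $V$ can be large in places, so we truncate in the spirit of \cite{cg}. The \emph{truncated mean} of a statistic $\Phi\in\RR^q$ is $\EE_n''[\Phi\,\one\{\|\Phi\|\le\tau\}]$, where $\tau=(n\sqrt q/\ell)^{1/2}$.

\subsection{The Spectral Algorithm}

\noindent\textbf{Algorithm 1.} \emph{Input:} the triples, and $m,\beta,L,\delta$.
\begin{itemize}
\item Let $\hat K$ be the largest resolution $K\le n$ with $\sigma_m(\tilde P_K)\ge20\pen(K)$. Let $U,V$ be the top $m$ left and right singular functions of $\tilde P_{\hat K}$, and let $\hat\sigma=\sigma_m(\tilde P_{\hat K})$.
\item Estimate $b_1$, $S$ and $(\Gamma_k)_{k\le m}$ by truncated means in $\RR^m$, $\RR^{m^2}$ and $\RR^{m^3}$.
\item Let $J$ be the smallest resolution with $J\ge(n\hat\sigma^2)^{d/(2\beta+d)}$. Set $\hat G(x)=\EE_n''[\Pi_J(x,X_2)V(X_1)]$.
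\item Form $\hat r,\hat B,\hat b_\infty$ by \eqref{eq:rep}, and return $\hat p_t(x_{1:t})=\hat b_\infty^\top\hat B(x_t)\cdots\hat B(x_1)\hat b_1$.
\end{itemize}
If $\hat K$ does not exist or $\hat S$ is singular, return the uniform density.

\subsection{Implementation Details}

In a piecewise Legendre basis, every step is finite linear algebra of size polynomial in $N$ and $m$. Evaluating $\hat p_t$ at a point takes $O(tm^3)$ operations. As in \cite{hkz,kax}, the estimate may take negative values. Normalising its positive part gives a density and at most doubles the error.

\section{Analysis}

We work under the two assumptions of \cite{kax}, stated here in dimension $d$.

\begin{assumption}\label{a1}
All entries of $\pi$ are positive, and $T$ and $O$ have rank $m$.
\end{assumption}
\begin{assumption}\label{a2}
Each $O_j$ lies in the H\"older class $\mathcal H(\beta,L)$: its partial derivatives of order $\lfloor\beta\rfloor$ are H\"older continuous with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$.
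\end{assumption}

Let $\mathcal M(m,\sigma,\zeta)$ be the class of such HMMs with $\sigma_m(P_{21})\ge\sigma$ and $\sigma_m(O)\ge\zeta$. Let $N^*$ be the least $N$ for which some estimator based on $N$ triples has $\mathbb P(\|\hat p_t-p_t\|_1>\eps)\le\delta$ throughout this class.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\beta>0$, $m,t\ge1$, $\eps\in(0,1]$ and $\delta\in(0,1/2]$. If the HMM lies in $\mathcal M(m,\sigma,\zeta)$ and
\begin{equation}\label{eq:upper}
N\;\ge\;\frac C{\sigma^2}\left[\Big(\frac t\eps\Big)^{2+d/\beta}+\frac{m^3}{\zeta^2}\Big(\frac t\eps\Big)^2\log\frac1\delta+\Big(\frac{\sqrt m}\zeta\Big)^{d/\beta}\log\frac1\delta\right],
\end{equation}
then Algorithm 1 satisfies $\|\hat p_t-p_t\|_1\le\eps$ with probability at least $1-\delta$. The constant $C$ depends only on $\beta,L,d$. If $\beta\ge d/2$, the third term can be omitted.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
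There are $c,\eps_0,L_0>0$ depending only on $\beta,d$, and $\zeta_0>0$ depending also on $m$, such that the following hold whenever $L\ge L_0$, $\eps\le\eps_0$, $\delta\le1/8$ and $0<\sigma\le\zeta\le\zeta_0$.
\begin{enumerate}
\item[(a)] If $m\ge5$ and $t\ge4$, then $N^*\ge c\,\sigma^{-2}(t/\eps)^{2+d/\beta}$. Without the factor $\sigma^{-2}$, this holds for all $m\ge2$ and $t\ge1$.
\item[(b)] If $m\ge9$ and $t\ge5$, then $N^*\ge c\,\sigma^{-2}\zeta^{-2}(t/\eps)^2\log(1/\delta)$.
\item[(c)] If $m\ge9$ and $t\ge5$, then $N^*\ge c\,\sigma^{-2}\min\{\zeta^{-d/\beta},\ (t/\eps)\,\zeta^{-1-d/(2\beta)}\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}, let $m\ge9$, $t\ge5$ and
\[
\Psi=\frac1{\sigma^2}\Big(\frac t\eps\Big)^{2+d/\beta}+\frac1{\sigma^2\zeta^2}\Big(\frac t\eps\Big)^2\log\frac1\delta .
\]
If $\beta\ge d/2$, then $c\Psi\le N^*\le Cm^3\Psi$. If $\beta<d/2$, then $N^*$ is of order $\Psi$ for fixed $m$ whenever $\eps/t\le\zeta^{d/(2\beta)-1}$, but $N^*/\Psi\to\infty$ as $\zeta\to0$ with $t,\eps,\delta$ fixed.
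\end{corollary}
\begin{proof}
Combine \eqref{eq:upper} with (a) and (b). The condition on $\eps/t$ says that $\zeta^{-d/\beta}\le\zeta^{-2}(t/\eps)^2$. For $\beta<d/2$, both exponents of $1/\zeta$ in (c) exceed $2$.
\end{proof}

\textbf{Synopsis:}
A density in $\mathcal H(\beta,L)$ is uniformly within $CL$ of a Taylor polynomial, whose $L^1$ norm, and hence supremum, is bounded. So all such densities are bounded by some $M=M(\beta,L,d)\ge1$, and $\|O_j\|\le\sqrt M$. The expansions $P_{21}=\sum_i\pi_i(OTe_i)O_i^\top$ and $W=\sum_i\pi_i(Te_i)O_i^\top$ show that $P_{21}$ has nuclear norm at most $M$ and that $\|W\|\le\sqrt M$. Therefore
\begin{equation}\label{eq:basic}
m\,\sigma_m(P_{21})\le M,\qquad \sigma_m(P_{21})\le\sqrt M\,\sigma_m(O),\qquad\sigma_m(O)\le\sqrt M .
\end{equation}
In particular, the restriction $\sigma\le\zeta$ in Theorem~\ref{thm:lower} costs only a constant. Also $\|O\one\|\ge m$ gives $\kappa\ge\sqrt m/\sigma_m(O)$. With \eqref{eq:basic}, this shows that for $d=1$ each term of \eqref{eq:upper} is dominated by the right side of \eqref{eq:kax}. For Lipschitz emissions on $[0,1]$, the requirement falls
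\[
\text{from}\quad \frac{m^{5/2}\kappa^5}{\sigma^8}\,\frac{t^5}{\eps^5}\,\log^{5/2}\!\frac1\delta\;\log N
\qquad\text{to}\qquad
\frac{t^3}{\sigma^2\eps^3}+\frac{m^3t^2}{\sigma^2\zeta^2\eps^2}\log\frac1\delta .
\]
The three terms of \eqref{eq:upper} pay for estimating $G$, estimating the finite moments, and finding $U$ and $V$.

The right side of \eqref{eq:upper} decreases in $\sigma$ and $\zeta$. In proving Theorem~\ref{thm:upper} we therefore take $\sigma=\sigma_m(P_{21})$ and $\zeta=\sigma_m(O)$. The proof combines two deterministic perturbation results with two concentration bounds.

\subsection{Perturbation Results for the Representation}

Let $K_0$ be the smallest resolution with $\|(I-\Pi_{K_0})O\|\le\zeta/10$.

\begin{lemma}[Singular subspaces]\label{lem:sub}
Suppose that $\|\tilde P_K-\Pi_KP_{21}\Pi_K\|\le\pen(K)$ for all $K$, that $K_0\le n$, and that $\pen(K_0)\le\sigma/25$. Then $\hat K$ exists, $\pen(\hat K)\le\sigma$, $0.9\sigma\le\hat\sigma\le1.1\sigma$, and
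\begin{equation}\label{eq:geom}
\sigma_m(S)\ge\sigma/2,\qquad\sigma_m(Z)\ge\zeta/2,\qquad\|OZ^{-1}\|\le2 .
\end{equation}
\end{lemma}

\begin{lemma}[Propagation of errors]\label{lem:prop}
Assume \eqref{eq:geom} and put $y_j=Y^{-1}e_j$. Suppose that for every $j\in[m]$,
\begin{gather}
\|O_j-\Pi_JO_j\|_1\le\alpha,\qquad\|\hat G-\Pi_JG\|_{2\to1}\le\alpha\sigma,\label{eq:h1}\\
\|\hat b_1-b_1\|\le\eta,\qquad\|\hat S-S\|\le\eta,\qquad\sum_{k}\|(\hat\Gamma_k-\Gamma_k)y_j\|^2\le\eta^2\|y_j\|^2 .\label{eq:h2}
\end{gather}
Let $\xi=\alpha+\sqrt m\,\eta/(\sigma\zeta)$. If $t\xi\le c$, then $\hat S$ is invertible and $\|\hat p_t-p_t\|_1\le Ct\xi$.
\end{lemma}

\subsection{Concentration Bounds for the Estimators}

\begin{lemma}\label{lem:conc1}
For a suitable $C_1$, with probability at least $1-2e^{-\ell}$ we have $\|\tilde P_K-\Pi_KP_{21}\Pi_K\|\le\pen(K)$ at every resolution $K$.
\end{lemma}

\begin{lemma}\label{lem:conc2}
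Condition on a first sample for which $\hat K$ exists and $S$ is invertible. With probability at least $1-(m+3)e^{-\ell}$, the bounds \eqref{eq:h2} hold with $\eta=C\sqrt{(m^2+m^{3/2}\ell)/n}$, and
\[
\|\hat G-\Pi_JG\|_{2\to1}\lesssim\sqrt{\frac{J+m+\ell}n}+\frac{\hat K^{1/2}(m+\ell)}n .
\]
\end{lemma}

\textbf{A note on the Proofs:}
Two facts drive the upper bound. First, $Y^{-1}=S^{-1}Z$ has columns of norm $O(1/\sigma)$. Working column by column in the hidden coordinates therefore costs one factor $1/\sigma$, where a perturbation bound for the pseudo-inverse costs two. Second, an error in $\hat r$ acts only as a change of the emission densities, so the nonparametric error is never multiplied by $1/\zeta$.

For lower bound (a), we perturb a state that is rare during the first three steps and common afterwards. For (b) and (c), a hidden bit travels round a cycle of four phases. We let it flip with a small probability $a$ per cycle, and sharpen one emission to compensate. This changes the density of a triple by only $O(a\sigma\zeta)$, while it changes the law of $t$ observations by order $at$. All proofs are in the appendices.

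\section{Conclusion}

We determined the sample complexity of learning a nonparametric HMM from triples as a function of the sequence length, the accuracy, the confidence and both singular values. A spectral algorithm attains it. Three questions remain. We do not know the optimal power of $m$ in the second term of \eqref{eq:upper}. When $\beta<d/2$ and $\eps/t>\zeta^{d/(2\beta)-1}$, there is a gap between the third term and lower bound (c). Finally, our hard instances for the dependence on $\sigma$ start away from stationarity, as Assumption~\ref{a1} permits, and stationary chains may be easier.

\appendix

\section{Perturbation Results for the Representation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sub}}]
Let the columns of $Q$ be an orthonormal basis of the range of $O$. Then $P_{21}=Q\Sigma Q^\top$ for an $m\times m$ matrix $\Sigma$ with $\sigma_m(\Sigma)=\sigma$, and $\sigma_m(Q^\top O)=\zeta$. The ranges of the $\Pi_K$ are nested, so for all $K\ge K_0$,
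\[
\|(I-\Pi_K)Q\|\le0.1,\qquad\sigma_m(\Pi_KQ)^2\ge0.99,\qquad0.99\sigma\le\sigma_m(\Pi_KP_{21}\Pi_K)\le\sigma .
\]
By Weyl's inequality, $\sigma_m(\tilde P_{K_0})\ge0.95\sigma\ge20\pen(K_0)$. So $\hat K$ exists and $\hat K\ge K_0$. Since $\pen(\hat K)\le\hat\sigma/20$, Weyl's inequality also gives $0.99\sigma/1.05\le\hat\sigma\le\sigma/0.95$, and then $\pen(\hat K)\le\sigma$.

Let $a\in\RR^m$ be a unit vector. We have $Ua=\tilde P_{\hat K}v$ for some $v$ with $\|v\|\le1/\hat\sigma$. Hence $\|Ua-\Pi_{\hat K}f\|\le1/20$, where $f=P_{21}\Pi_{\hat K}v$ lies in the range of $Q$. It follows that $\|f\|\le1.05/\sqrt{0.99}$ and
\[
\|Ua-f\|\le0.05+0.1\|f\|\le1/5 .
\]
Thus $\|Q^\top Ua\|^2\ge1/2$, so the square matrix $U^\top Q$ has $\sigma_m(U^\top Q)\ge1/\sqrt2$. The same argument applies to $V$. Now \eqref{eq:geom} follows from
\[
S=(U^\top Q)\Sigma(Q^\top V),\qquad Z=(U^\top Q)(Q^\top O),\qquad OZ^{-1}=Q(U^\top Q)^{-1}.\qedhere
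\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prop}}]
Since $y_j=S^{-1}Ze_j$ and $\|Ze_j\|\le\|O_j\|$,
\begin{equation}\label{eq:y}
\|y_j\|\le2\sqrt M/\sigma .
\end{equation}
By \eqref{eq:basic}, $\eta/\sigma\lesssim\xi$, so $\eta\le\sigma/4$ when $c$ is small. Then $\hat S$ is invertible, $\|\hat S^{-1}\|\le4/\sigma$ and $\|S\hat S^{-1}\|\le2$. Writing
\[
\hat r=\Pi_J(OZ^{-1})S\hat S^{-1}+(\hat G-\Pi_JG)\hat S^{-1}
\]
gives $\|\hat r\|_{2\to1}\le4+4\alpha\le5$.

\emph{Change of coordinates.} Put $H=Y\hat S^{-1}Z$, $\hat O=\hat rZ$ and $\hat A(x)=Z^{-1}\hat B(x)Z$. Since $\hat S^{-1}Z=Y^{-1}H$, Lemma~\ref{lem:rep} gives the exact identity
\begin{equation}\label{eq:id}
\hat A(x)=\big[T\diag(\hat O(x))+F(x)\big]H,\qquad F(x)=\sum_k\hat r_k(x)\,Z^{-1}(\hat\Gamma_k-\Gamma_k)Y^{-1}.
\end{equation}
We bound $H-I$, $\hat O-O$ and $F$ in turn.

\emph{The matrix $H$.} We have $H^{-1}-I=Z^{-1}(\hat S-S)Y^{-1}$. By \eqref{eq:y}, its $j$th column has $\ell^1$ norm at most $\sqrt m\,(2/\zeta)\,\eta\|y_j\|\lesssim\xi$. A Neumann series gives $\|H-I\|_{1\to1}\lesssim\xi$.

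\emph{The emissions.} Since $Gy_j=O_j$, \eqref{eq:h1} and \eqref{eq:y} give $\|\hat Gy_j-O_j\|_1\le\alpha\sigma\|y_j\|+\alpha\lesssim\alpha$. As $\hat O=(\hat GY^{-1})H$ and $\|O\|_{1\to1}=1$, we get $\|\hat O-O\|_{1\to1}\lesssim\xi$.

\emph{The remainder.} Let $E_j$ be the matrix whose $k$th column is $Z^{-1}(\hat\Gamma_k-\Gamma_k)y_j$. Then $F(x)e_j=E_j\hat r(x)^\top$, and $\|E_j\|_F\le(2/\zeta)\eta\|y_j\|$. Therefore
\[
\int\|F(x)e_j\|_1dx=\sum_i\|\hat rE_j^\top e_i\|_1\le5\sum_i\|E_j^\top e_i\|\le5\sqrt m\,\|E_j\|_F\lesssim\xi .
\]

\emph{Conclusion.} Since $T$ is stochastic and $\|A\|_{1\to1}=1$, \eqref{eq:id} yields $\|\hat A-A\|_{1\to1}\lesssim\xi$. Next, $\hat\pi=Z^{-1}\hat b_1$ satisfies $\|\hat\pi-\pi\|_1\le2\sqrt m\,\eta/\zeta\lesssim\xi$. The row vector $\hat b_\infty^\top Z=\int\hat O(x)dx$ is within $C\xi$ of $\one^\top$ in every entry. Finally,
\[
\hat p_t(x_{1:t})=(\hat b_\infty^\top Z)\,\hat A(x_t)\cdots\hat A(x_1)\,\hat\pi .
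\]
Expand each of the $t+2$ factors as its true value, of norm one, plus its error. Integrating one variable at a time gives $\|\hat p_t-p_t\|_1\le(1+C\xi)^{t+2}-1\lesssim t\xi$.
\end{proof}

\section{Concentration of the Density and Moment Estimators}

The range of $\Pi_K$ has an orthonormal basis with a bounded number of functions on each cube, each bounded by $C\sqrt K$. So $\Pi_K(x,y)$ is bounded by $CK$ and vanishes unless $x$ and $y$ share a cube. With Taylor's theorem on each cube for the last bound, we obtain
\begin{equation}\label{eq:proj}
\|\Pi_K(\cdot,y)\|_1\lesssim1,\quad\|\Pi_K(\cdot,y)\|^2\lesssim K,\quad\|\Pi_Kf\|_\infty\lesssim\sqrt K\|f\|,\quad\|O_j-\Pi_KO_j\|_\infty\lesssim K^{-\beta/d}.
\end{equation}
Note also that $p_s\le M^s$. We use two published inequalities.

\emph{Talagrand's inequality} \cite{bous}. Let $\Phi_1,\dots,\Phi_n$ be i.i.d.\ in a finite dimensional normed space. Suppose their norm is at most $b$, and $\operatorname{Var}f(\Phi_1)\le v$ for every linear functional $f$ of norm one. Let $\Delta$ be the norm of $\frac1n\sum_i\Phi_i-\EE\Phi_1$. With probability at least $1-e^{-u}$,
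\begin{equation}\label{eq:tal}
\Delta\lesssim\EE\Delta+\sqrt{vu/n}+bu/n .
\end{equation}

\emph{Gaussian matrices} \cite[Theorem 3.1]{bvh}. If a $K\times K$ matrix $X$ has independent $N(0,v_{ab})$ entries, then
\begin{equation}\label{eq:bvh}
\EE\|X\|\lesssim\max_a\Big(\sum_bv_{ab}\Big)^{1/2}+\max_b\Big(\sum_av_{ab}\Big)^{1/2}+\max_{a,b}\,(v_{ab}\log K)^{1/2}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conc1}}]
We have $\EE\tilde P_K=\Pi_KP_{21}\Pi_K$. In the basis above, $n\tilde P_K$ splits into a bounded number of $K\times K$ blocks, with rows and columns indexed by cubes. In a block, each triple contributes to a single entry, by at most $CK$.

By symmetrisation, the expected norm of a centred block is at most a constant times that of the block in which each contribution is multiplied by an independent standard Gaussian. Given the data, the latter has independent Gaussian entries with $v_{ab}\lesssim K^2n_{ab}$. Here $n_{ab}$ counts the triples with $X_2$ in cube $a$ and $X_1$ in cube $b$.

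The $n_{ab}$ are binomial with means at most $M^2n/K^2$. Their row and column sums are binomial with means at most $Mn/K$. For $k$ binomials $B_i$ with means at most $\mu$, we have $\EE\max_iB_i\le\log\sum_i\EE e^{B_i}\le2\mu+\log k$. So \eqref{eq:bvh} and Jensen's inequality give
\[
n\,\EE\|\tilde P_K-\EE\tilde P_K\|\lesssim K\sqrt{\tfrac nK+\log K}+K\sqrt{\big(\tfrac n{K^2}+\log K\big)\log K}\lesssim\sqrt{nK}+K(1+\log K).
\]
Apply \eqref{eq:tal} in operator norm, with $b\lesssim K$ and $u=\ell+\log K$. A functional of norm one has nuclear norm one, hence Frobenius norm at most one. It therefore maps a summand to $g(X_2,X_1)$ with $\|g\|_{L^2}\le1$, and $v\le M^2$. The failure probabilities sum to $\sum_Ke^{-\ell}/K\le2e^{-\ell}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conc2}}]
Given the first sample, $U,V,J$ and the $y_j$ are fixed. Let $\Phi\in\RR^q$ be one of the three statistics that we truncate, and let $\hat\mu$ be its truncated mean. The coordinates of $\Phi$ are orthonormal in $L^2(\mathcal X^3)$, so $\EE\langle\Phi,a\rangle^2\le M^3\|a\|^2$. By the Cauchy--Schwarz and Markov inequalities,
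\[
\|\EE\hat\mu-\EE\Phi\|\le M^{3/2}\,\mathbb P(\|\Phi\|>\tau)^{1/2}\le M^3\sqrt q/\tau=M^3(\sqrt q\,\ell/n)^{1/2}.
\]
Let $\Lambda:\RR^q\to\RR^s$ be a fixed linear map of norm at most one. Apply \eqref{eq:tal} to $\Lambda\Phi\one\{\|\Phi\|\le\tau\}$, with $b=\tau$, $v=M^3$ and $\EE\Delta\le\sqrt{M^3s/n}$. With probability at least $1-e^{-\ell}$,
\[
\|\Lambda(\hat\mu-\EE\Phi)\|\lesssim\sqrt{(s+\sqrt q\,\ell)/n}.
\]
For $b_1$ and $S$ take $\Lambda=I$. For the tensor take the $m$ maps $(\Gamma_k)_k\mapsto(\Gamma_ky_j/\|y_j\|)_k$, which have $q=m^3$ and $s=m^2$. These $m+2$ events give \eqref{eq:h2}.

For $\hat G$, fix a unit vector $a$ and let $\Phi=\Pi_J(\cdot,X_2)\,V(X_1)a$, whose mean is $\Pi_JGa$. By \eqref{eq:proj} and $\EE(V(X_1)a)^2\le M$,
\[
\EE\|\Phi\|^2\lesssim J,\qquad\EE\|\Phi\|_1^2\lesssim1,\qquad\|\Phi\|_1\lesssim\hat K^{1/2}.
\]
So \eqref{eq:tal} applies in the $L^1$ norm with $\EE\Delta\lesssim\sqrt{J/n}$, $v\lesssim1$ and $b\lesssim\hat K^{1/2}$. Take $u=\ell+m\log5$ and a union bound over a $\frac12$-net of the unit sphere with at most $5^m$ points. The $2\to1$ norm is at most twice the maximum over the net.
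\end{proof}

\section{Analysis of the Spectral Algorithm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
By \eqref{eq:proj}, $\|(I-\Pi_K)O\|\lesssim\sqrt m\,K^{-\beta/d}$. Since $\sqrt m/\zeta\gtrsim1$, this gives $K_0\lesssim(\sqrt m/\zeta)^{d/\beta}$. By \eqref{eq:basic}, both $m$ and $1/\zeta$ are $O(1/\sigma)$, so $\ell+\log K_0\lesssim\sigma^{-1}\log(1/\delta)$. Also $\ell\lesssim m\log(1/\delta)$. When $C$ is large, the last two terms of \eqref{eq:upper} therefore ensure that $K_0\le n$ and $\pen(K_0)\le\sigma/25$.

Hence the conclusions of Lemmas~\ref{lem:sub}, \ref{lem:conc1} and \ref{lem:conc2} all hold with probability at least $1-(m+5)e^{-\ell}\ge1-\delta$. We work on this event.

The bound $\pen(\hat K)\le\sigma$ gives $\hat K(m+\ell)/n\le m\sigma^2+\sigma\lesssim1$. Lemma~\ref{lem:conc2} thus yields
\[
\|\hat G-\Pi_JG\|_{2\to1}\lesssim\sqrt{J/n}+\eta,\qquad\eta\lesssim m\sqrt{\log(1/\delta)/n}.
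\]
Since $n\sigma^2\ge1$ and $\hat\sigma\asymp\sigma$, we have $J\asymp(n\sigma^2)^{d/(2\beta+d)}$. So $J^{-\beta/d}$ and $\sqrt{J/n}/\sigma$ are both of order $(n\sigma^2)^{-\beta/(2\beta+d)}$, and \eqref{eq:h1} holds with $\alpha\lesssim(n\sigma^2)^{-\beta/(2\beta+d)}+\eta/\sigma$. Consequently
\[
\xi\lesssim(n\sigma^2)^{-\frac\beta{2\beta+d}}+\sqrt{\frac{m^3\log(1/\delta)}{n\sigma^2\zeta^2}} .
\]
The first two terms of \eqref{eq:upper} make this a sufficiently small multiple of $\eps/t$, and Lemma~\ref{lem:prop} gives the claim. Finally, if $\beta\ge d/2$, then $(\sqrt m/\zeta)^{d/\beta}\lesssim m/\zeta^2$, so the second term absorbs the third.
\end{proof}

\section{Lower Bounds}

Constants in this section depend only on $\beta$ and $d$, except for $C_m$, which also depends on $m$. We use the following standard facts \cite[Chapter 2]{tsy}.
\begin{itemize}
\item (Varshamov--Gilbert) For $K\ge8$, there are at least $2^{K/8}$ points of $\{0,1\}^K$ at pairwise Hamming distance at least $K/8$.
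\item (Fano) A test among $k$ laws with pairwise divergences at most $D$ has maximal error at least $1-(D+\log2)/\log k$.
\item (Bretagnolle--Huber) If a test between $P$ and $P'$ has both errors at most $\delta$, then $\KL(P,P')\ge\log\frac1{4\delta}$.
\item $\KL(P,P')\le\int(P-P')^2/P'$.
\end{itemize}

\subsection{A Common Construction}

Let $D_i=(\frac i6,\frac{i+1}6)\times(0,1)^{d-1}$ for $0\le i\le5$. A \emph{core} is a closed set of at most $m-1$ states. It has an invertible transition matrix $T$, positive initial masses of total at most $1/2$, and emissions supported in $D_1\cup\dots\cup D_4$.

We complete a core to an $m$-state HMM by adding absorbing states. All but one are padding states, each of initial mass $1/(4m)$. Their emissions are fixed linearly independent densities supported in $D_5$. Taking small perturbations of one smooth density keeps their H\"older constants free of $m$. The last state, numbered $0$, emits uniformly on $\mathcal X$ and takes the remaining mass. Hence
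\begin{equation}\label{eq:floor}
p_3\ge1/4\quad\text{on }\mathcal X^3 .
\end{equation}
Within each family below, the added states contribute the same term to $p_t$, and this term cancels in differences.

\begin{lemma}\label{lem:core}
Suppose that functions $\psi_i$, indexed by the core states and supported in $D_1\cup\dots\cup D_4$, satisfy $\langle\psi_i,O_j\rangle=\one\{i=j\}$ on the core. Then the completed HMM satisfies Assumption~\ref{a1} and, with sums over the core,
\[
\frac1{\sigma_m(O)}\le C_m+4\sum_i\|\psi_i\|,\qquad\frac1{\sigma_m(P_{21})}\le C_m+16\sum_{i,j}\frac{|(T^{-1})_{ij}|}{\pi_i}\|\psi_i\|\|\psi_j\| .
\]
\end{lemma}
\begin{proof}
Choose such functions for the padding states too, supported in $D_5$. Let $\psi_0=6\cdot\one_{D_0}$. For $i\ne0$, replace $\psi_i$ by $\psi_i-(\int\psi_i)\psi_0$, which multiplies its norm by at most $1+\sqrt6<4$. The resulting system is biorthogonal to all $m$ emissions, so $O$ has rank $m$.

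Projecting this system onto the range of $O$ does not increase norms, and gives the columns of $O^*=O(O^\top O)^{-1}$. Now $1/\sigma_m(O)=\|O^*\|$, and the pseudo-inverse of $P_{21}$ is $O^*\diag(\pi)^{-1}T^{-1}O^{*\top}$. The full transition matrix is block diagonal, so the triangle inequality gives both bounds.
\end{proof}

For $1\le i\le4$, fix smooth densities $f_i^+,f_i^-$ with disjoint compact supports in $D_i$. Put $f_i=(f_i^++f_i^-)/2$ and $g_i=(f_i^+-f_i^-)/2$. Fix a cube $R$ inside the support of $f_4^-$ on which $f_4\ge1$.

Given $\rho\in(0,1)$, divide $R$ into $K=\lceil\rho^{-1/\beta}\rceil^d$ equal cubes $R_k$. Let $\varphi\not\equiv0$ be a fixed smooth function with $|\varphi|\le1$ and compact support in $(0,1)^d$. Let $\varphi_k$ be its copy on $R_k$, with the same height. By scaling, $\rho\sum_k\omega_k\varphi_k\in\mathcal H(\beta,C)$ for all $\omega\in[-1,1]^K$. All emissions below therefore satisfy Assumption~\ref{a2} when $L_0$ is large.

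\subsection{The Nonparametric Term}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(a)}]
Take $\varphi\ge0$, $w=200\sigma$ and $\rho=C_2\eps/t$, with $C_2$ chosen below. The core is the deterministic cycle $1\to2\to3\to4\to1$, with initial masses $(\frac14,w,w,w)$. States $1,2,3$ emit $f_1,f_2,f_3$. For $\omega\in\{0,1\}^K$, state $4$ emits
\[
q_\omega=(1-\mu_\omega)f_4^++\rho\sum_k\omega_k\varphi_k,
\]
where $\mu_\omega\in[0,\rho]$ makes the integral one. Apply Lemma~\ref{lem:core} with $\psi_i=\one_{D_i}$. It gives $1/\sigma_m(O)\le C_m+16$ and $1/\sigma_m(P_{21})\le C_m+16(4+3/w)$. So these HMMs lie in $\mathcal M(m,2\sigma,2\zeta)$ when $\zeta_0$ is small.

State $4$ occurs in the first three steps with probability $3w$, and $\|q_\omega-q_{\omega'}\|_\infty\lesssim\rho$. Any two triple densities thus differ by $O(w\rho)$ pointwise. By \eqref{eq:floor}, the divergence between the laws of $N$ triples is $O(Nw^2\rho^2)$.

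Let $\omega,\omega'$ be at Hamming distance at least $K/8$. After exchanging them if necessary, at least $K/16$ indices have $\omega_k=1$ and $\omega_k'=0$. The union of these cubes has mass at least $c\rho$ under $q_\omega$ and mass zero under $q_{\omega'}$. Consider the event that one of $t$ observations falls in this union. Under $\omega'$, the core contributes nothing to its probability. Under $\omega$, the paths starting in state $1$ contribute at least
\[
\tfrac14\big(1-(1-c\rho)^{\lfloor t/4\rfloor}\big)\gtrsim t\rho,
\]
provided $t\rho\le1$. Choose $C_2$ so that the two densities $p_t$ are more than $2\eps$ apart. Then choose $\eps_0$ so that $t\rho\le1$ and $K\ge32$.

An $\eps$-accurate estimator now identifies $\omega$ within a Varshamov--Gilbert set. Fano's inequality forces $Nw^2\rho^2\gtrsim K\ge\rho^{-d/\beta}$, which is the first claim. For the second claim, let the core be one absorbing state of mass $1/4$ emitting $q_\omega$. The same argument applies, with $t$ visits and with $w$ replaced by a constant.
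\end{proof}

\subsection{The Parametric Term}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(b)}]
Take $\int\varphi=0$, $w=C_3\sigma$ and $\rho=12C_3\zeta$, with $C_3$ large. Then $w\le w/\rho\le1/12$. The models are indexed by $a\in[0,1/4]$ and $\omega\in\{\pm1\}^K$. Put $\lambda=\sqrt{1-2a}$.

\emph{The core.} There are eight states $(i,u)$, with a phase $i\in\{1,2,3,4\}$ and a bit $u=\pm1$. The phase advances cyclically. On leaving phase $i$, the bit flips with probability $(1-\lambda_i)/2$, where
\[
(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(1,\lambda,\lambda,1).
\]
The phases have initial masses $(\frac14,w,\frac w\rho,\frac w\rho)$, each split equally between the two bits. State $(i,u)$ emits $f_i+us_i$, where
\[
s_1=g_1,\qquad s_2=g_2,\qquad s_3=\frac{g_3}{2\lambda},\qquad s_4=\rho\sum_k\omega_k\varphi_k .
\]
These are densities, since $\int s_i=0$ and $|s_i|\le f_i$.

\emph{Conditioning.} The functions
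\[
\psi_{(i,u)}=\frac12\Big(\one_{D_i}+u\,\frac{s_i-\langle s_i,f_i\rangle\one_{D_i}}{\|s_i\|^2}\Big)
\]
are biorthogonal to the core emissions. Their norms are $O(1)$ for $i\le3$, and $O(1/\rho)$ for $i=4$ because $\|s_4\|\asymp\rho$. The entries of $T^{-1}$ are at most $2$ in absolute value. They vanish unless the phase of the column follows the phase of the row. The rows of the four phases therefore contribute $O(1)$, $O(1/w)$, $O(1/w)$ and $O(1/w)$ to the second sum in Lemma~\ref{lem:core}. The first sum is $O(1/\rho)$. For $C_3$ large and then $\zeta_0$ small, all these HMMs lie in $\mathcal M(m,2\sigma,2\zeta)$.

\emph{Triples.} The law of the bits is invariant under a global change of sign, so their odd moments vanish. Given a start in phase $i$, the triple has density
\begin{multline}\label{eq:triple}
f_i\otimes f_{i+1}\otimes f_{i+2}+\lambda_i\,s_i\otimes s_{i+1}\otimes f_{i+2}\\
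+\lambda_{i+1}\,f_i\otimes s_{i+1}\otimes s_{i+2}+\lambda_i\lambda_{i+1}\,s_i\otimes f_{i+1}\otimes s_{i+2},
\end{multline}
with indices modulo $4$. Every term containing $s_3$ has exactly one factor $\lambda$, and $\lambda s_3$ does not depend on $a$. The only other term containing $\lambda$ is the last one for $i=2$. Thus
\begin{equation}\label{eq:diff}
p_3^{a,\omega}-p_3^{0,\omega}=-2aw\;s_2\otimes f_3\otimes s_4,
\end{equation}
which is $O(aw\rho)$ pointwise.

\emph{Long sequences.} Consider the event that the $t$ observations meet the supports of both $f_1^+$ and $f_1^-$. In the core, this happens exactly when phase $1$ is visited with both bits, which is impossible if $a=0$. In general the bit flips with probability $(1-\lambda^2)/2=a$ over a full cycle. A path starting in phase $1$ completes $\lfloor(t-1)/4\rfloor\ge t/8$ cycles. For $ta\le1$, these paths contribute at least $\frac14(1-(1-a)^{t/8})\ge ta/64$. Fix $a=100\eps/t$, with $\eps_0\le1/100$. Then
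\begin{equation}\label{eq:sep}
\|p_t^{a,\omega}-p_t^{0,\omega'}\|_1\ge ta/32>2\eps\qquad\text{for all }\omega,\omega'.
\end{equation}

Fix any $\omega$. By \eqref{eq:sep}, an estimator with accuracy $\eps$ and confidence $1-\delta$ tests $(a,\omega)$ against $(0,\omega)$ with both errors at most $\delta$. By \eqref{eq:floor}, \eqref{eq:diff} and the Bretagnolle--Huber inequality,
\[
Na^2w^2\rho^2\gtrsim\log\frac1{4\delta}\ge\frac13\log\frac1\delta .\qedhere
\]
\end{proof}

\subsection{The Cost of Finding the Subspace}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(c)}]
Keep the models and the value of $a$ from part (b), but draw $\omega$ uniformly. For $b\in\{0,a\}$, let $\bar P_b$ be the resulting mixture law of $N$ triples. By \eqref{eq:sep}, a successful estimator tests $\bar P_a$ against $\bar P_0$, so $\KL(\bar P_a,\bar P_0)\ge\log2$. We bound this divergence cube by cube, as in the mixture method of \cite{bm}.

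Let $\Omega_k$ be the set of triples with exactly one coordinate in $D_4$, that coordinate lying in $R_k$. These sets are disjoint. By \eqref{eq:triple},
\[
p_3^{b,\omega}=\bar p\cdot\Big(1+\sum_k\omega_kh_{b,k}\Big).
\]
Here $\bar p$ is a density that depends on neither $b$ nor $\omega$, with $1/4\le\bar p\le C$. The function $h_{b,k}$ is supported in $\Omega_k$, and $\int\bar p\,h_{b,k}=0$. Moreover, \eqref{eq:triple} and \eqref{eq:diff} give
\[
|h_{b,k}|\le\theta:=Cw\le1/2,\qquad|h_{a,k}-h_{0,k}|\le\theta':=Caw\rho .
\]

The allocation of the triples to the sets $\Omega_k$ and their complement has the same law for all $(b,\omega)$. Given the allocation, the groups are independent under $\bar P_b$, and the law of the group outside $\bigcup_k\Omega_k$ does not depend on $b$. Suppose that $\nu$ triples $z_1,\dots,z_\nu$ fall in $\Omega_k$. Their density relative to $\bar p(\cdot\mid\Omega_k)^{\otimes\nu}$ is
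\[
F_b=\frac12\sum_{\pm}\prod_{i=1}^\nu\big(1\pm h_{b,k}(z_i)\big)=\sum_{I\subseteq[\nu],\ |I|\text{ even}}\ \prod_{i\in I}h_{b,k}(z_i).
\]
The AM--GM inequality gives $F_0\ge(1-\theta^2)^{\nu/2}\ge e^{-\nu\theta^2}$. Terms with different index sets $I$ are orthogonal. So the divergence for this group is at most
\[
e^{\nu\theta^2}\sum_{j\ge2}\binom\nu j\big(j\theta'\theta^{j-1}\big)^2\le2\,\theta'^2\theta^2\,\nu(\nu-1)\,e^{2\nu\theta^2},
\]
where we used $j^2\le2j(j-1)$.

The count $\nu$ is binomial with parameters $N$ and $p\lesssim1/K$. For $y\ge1$,
\[
\EE[\nu(\nu-1)y^\nu]\le y^2N^2p^2e^{Np(y-1)} .
\]
If $N\le K/w^2$, taking $y=e^{2\theta^2}$ and summing over $k$ gives $\KL(\bar P_a,\bar P_0)\lesssim N^2a^2w^4\rho^2/K$. Hence either $N>K/w^2$ or $N\gtrsim\sqrt K/(aw^2\rho)$. Substituting $w\asymp\sigma$, $\rho\asymp\zeta$, $K\asymp\zeta^{-d/\beta}$ and $a\asymp\eps/t$ completes the proof.
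\end{proof}

\noindent\textbf{Remark.} The emissions in \cite{kax} are strictly positive. Our families are finite, their separations are strict, and they meet the singular value constraints with a factor of two to spare. By \eqref{eq:floor}, the divergences are continuous in the emissions. Mixing every emission with a sufficiently small weight of the uniform density therefore gives the same lower bounds for strictly positive emissions.

\end{document}
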